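# Pure Nash equilibria in concurrent deterministic games: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouyer, Brenguier, Markey and Ummels used a two-player *suspect game* to characterise the pure Nash equilibria of concurrent deterministic games whose players observe states but not actions. For finite games with an explicit transition table, they derived complexity bounds for the existence of equilibria under single and ordered ω-regular objectives. We give a short proof of the characterisation and of all these bounds, upper and lower, from classical facts about zero-sum games. The proof also closes one of their gaps: for Streett objectives the problem is PSPACE-complete, already with three players.

## 1. Introduction

In a concurrent game, the players choose actions simultaneously, and these determine the next state. A Nash equilibrium is a choice of strategies from which nobody gains by deviating alone. When actions are hidden, the players may notice a deviation without knowing who caused it, so they must punish several suspects at once.

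The main result of Bouyer, Brenguier, Markey and Ummels [BBMU15] has two parts. The first is their Theorem 4.5, which characterises equilibrium outcomes for arbitrary arenas and preferences. The second is the resulting complexity classification, given by the equilibrium columns of their Tables 1–3 and proved objective by objective.

### Our contributions

We prove both parts. The characterisation is Theorem 6, and the classification is the following.

**Theorem 1.** *Consider finite concurrent deterministic games with an explicit transition table, and pure strategies that observe only states. The existence and the constrained existence of a Nash equilibrium have the complexities in Table 1.*

| Preferences | Objective or preorder | Complexity |
|---|---|---|
| Single objective | Büchi | P-complete |
| | reachability, safety, co-Büchi | NP-complete |
| | parity, Rabin | $\mathrm P^{\mathrm{NP}}_\parallel$-complete |
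| | Streett, Muller, circuit | PSPACE-complete |
| | deterministic Büchi or Rabin automata | PSPACE-hard, in EXPTIME |
| Ordered Büchi | disjunction, maximise, subset | P-complete |
| | conjunction, lexicographic | constrained: NP-complete; unconstrained: P-hard, in NP |
| | counting, monotonic circuit | NP-complete |
| | circuit | PSPACE-complete |
| Ordered reachability | disjunction, maximise, subset | NP-complete |
| | conjunction, counting, lexicographic, (monotonic) circuit | PSPACE-complete |

*Table 1. All entries are those of [BBMU15], except that the lower bound given there for Streett objectives is $\mathrm P^{\mathrm{NP}}_\parallel$.*

We do not revisit their side results on the zero-sum value problem, Presburger objectives and succinct transition tables.

Our starting point is that a play is an equilibrium outcome exactly when each of its steps passes a local test (Lemma 4). The characterisation follows in a few lines. The larger gain is in the classification, which becomes a search for a path in a graph:

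| In [BBMU15] | Here |
|---|---|
| Rebuilding a strategy profile around a lasso (§3.1) | Shortening a path |
| Three transfer propositions for hardness (§3.2–3.4) | One observation, Lemma 3 |
| Recursive decomposition for Büchi objectives (§5.3.2) | A decreasing sequence of sets |
| Nested modules for parity hardness (§5.6.4) | A disjoint union |
| Game simulations and an alternating algorithm (§5.7, §7.1) | A plain product and a backward induction |
| An inductive memorylessness proof (§6.4.1) | Noticing a Rabin condition |

### Example

Players $A$ and $B$ each choose a bit. Equal bits lead to a sink where both lose. Different bits lead to a state where a third, indifferent player declares exactly one of them the winner. Either of $A$ and $B$ can be punished there, but not both together. Since both are suspects, no equilibrium reaches the sink.

### Related work

Suspects come from [BBM10] and the suspect game from [BBMU15]. Later papers extend the construction [Bou18], adapt it [COT18] or apply it [Bha25]. We know of no earlier shorter proof of the classification.

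For visible actions, local tests like ours appear in [UW11, GNPW20]. For hidden actions, [BBMU15] derives such a test inside its safety and Rabin algorithms. We prove it first and deduce the rest from it.

Several other ingredients are borrowed. Lemma 7 is the counting argument of [BBMU15]. Our two gadgets, the use of modular sums, and the encodings of SAT, of QBF evaluation and of automata intersection are adapted from that paper. The clause cycle and the idea of refining strongly connected components go back to [Umm08]. Lemma 2 is the standard census technique [Hem89, BH91]. The game of Lemma 11 is a variant of those in [HD05, CHP07]. All of these are proved below.

## 2. Definitions

### 2.1. Concurrent games and Nash equilibria

A *game* has a possibly infinite set $S$ of states, an initial state $s_0$, and a finite set $\mathrm{Agt}$ of players. Each player has a non-empty set of actions at each state. A *legal move* $m$ at $s$ consists of one such action per player and leads to the state $\mathrm{Tab}(s,m)$. A *play* is an infinite path. Each player $A$ has a preorder $\lesssim_A$ on $S^\omega$.

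A *history* is a non-empty finite word over $S$. Allowing words that are not paths is convenient and affects no outcome. A *strategy* maps each history to an action available at its last state, and a *profile* $\sigma$ has one strategy per player. We write $\mathrm{Out}(h,\sigma)$ for the infinite word that begins with $h$ and continues according to $\sigma$. The profile is a *Nash equilibrium* if
$$\mathrm{Out}(s_0,\sigma[A\mapsto\sigma'])\lesssim_A \mathrm{Out}(s_0,\sigma)$$
for every player $A$ and every strategy $\sigma'$ of $A$.

### 2.2. Preference relations and decision problems

Let $\mathrm{Occ}(\rho)$ be the set of states occurring in $\rho$, and $\mathrm{Inf}(\rho)$ the set of those occurring infinitely often. We consider the following objectives.

- *Reachability* and *safety*: Occ meets, respectively avoids, a target set.
- *Büchi* and *co-Büchi*: the same for Inf.
- *Parity*: the least priority in Inf is even.
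- *Rabin*: for one of the given pairs $(E,F)$, Inf meets $E$ and avoids $F$. *Streett* objectives are the complements of these.
- *Muller*: the set of colours of Inf belongs to a given list.
- *Circuit*: Inf satisfies a given Boolean circuit.
- *Automaton*: a given deterministic Büchi or Rabin automaton accepts the play.

In the decision problems, each player $A$ has a list of $k\ge1$ objectives, where $k$ may depend on $A$. Her *payoff* $\mathrm{pay}_A(\rho)\in\{0,1\}^k$ records which are satisfied, and she compares plays through a preorder on payoffs. A *single objective* is the case $k=1$ with $0$ strictly below $1$. An *ordered* reachability or Büchi objective has targets $T^A_1,\dots,T^A_k$, and $w\lesssim w'$ has one of these meanings:

- *conjunction, disjunction, counting*: the minimum, maximum or sum of the entries of $w$, respectively, is at most that of $w'$;
- *subset*: $w\le w'$ componentwise;
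- *maximise*: $\max\{i:w_i=1\}\le\max\{i:w'_i=1\}$, with $\max\emptyset=-\infty$;
- *lexicographic*: $w\le w'$ lexicographically;
- *circuit*: a given circuit, assumed to define a preorder, accepts $(w,w')$. A *monotonic circuit* applies only AND and OR gates to the inputs $\neg w_i$ and $w'_i$.

All except general circuits are *monotonic*: $w\le w'$ componentwise implies $w\lesssim w'$. Each class contains the single objective as the case $k=1$. Conjunction and counting have monotonic circuits of polynomial size.

We call disjunction, maximise and subset *disjunctive*. For these, $w\lesssim w'$ holds iff $e_i\lesssim w'$ for every unit vector $e_i\le w$. Given payoffs $v=(v_A)_A$, let $U_A(v)$ be the union of the $T^A_i$ with $e_i\not\lesssim_A v_A$. Then
$$\mathrm{pay}_A(\rho)\lesssim_A v_A\iff \mathrm{Occ}(\rho)\cap U_A(v)=\emptyset \tag{1}$$
for disjunctive reachability objectives, and likewise with Inf for disjunctive Büchi objectives.

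The *existence problem* asks whether a finite game has a Nash equilibrium. The *constrained* problem also requires its outcome $\pi$ to satisfy given bounds $v^-_A\lesssim_A\mathrm{pay}_A(\pi)\lesssim_A v^+_A$. Bounds may be omitted, so the first problem is a special case of the second. (In [BBMU15] bounds are given as plays, from which payoffs can be read off. Our lower bounds hold in that format too, since in each reduction the bounds can be taken to be payoffs of evident plays.)

The input lists Tab explicitly. We write $n=|S|$, and $N$ for the number of pairs $(s,m)$ with $m$ legal at $s$.

## 3. Preliminary results

### 3.1. Zero-sum games

We use three classical facts about finite two-player turn-based zero-sum games. All the games mentioned are determined.

- **(F1)** Reachability, safety and Büchi games, and games with a conjunction of Büchi objectives, are solvable in polynomial time. Büchi games are P-hard. See [GTW02].
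- **(F2)** A player who wins with a Rabin objective wins with a memoryless strategy. Deciding whether she wins is in NP, and takes time $(Mk)^{O(k)}$ for $M$ vertices and $k$ pairs [EJ88, Zie98].
- **(F3)** Games with a circuit objective are solvable in PSPACE [Hun07].

We also use the hardness of SAT and QBF, and the PSPACE-hardness of deciding whether given deterministic finite automata accept a common word [Koz77].

### 3.2. Parallel queries

The class $\mathrm P^{\mathrm{NP}}_\parallel$ is polynomial time with one round of queries to an NP oracle.

**Lemma 2.** *For a language $L$, the following are equivalent:*

1. *$L\in\mathrm P^{\mathrm{NP}}_\parallel$.*
2. *A nondeterministic polynomial-time machine decides $L$ when given the answers to a list of NP queries, computed from the input in polynomial time.*
3. *From an input one can compute in polynomial time CNF formulas $\varphi_0,\psi_0,\dots,\varphi_k,\psi_k$ such that the input is in $L$ iff, for some $r$, $\varphi_r$ is satisfiable and $\psi_r$ is not.*

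*Proof.* Only 2 ⇒ 3 needs an argument. By the Cook–Levin theorem, let $\psi_r$ express that more than $r$ queries are positive. Let $\varphi_r$ express that there are $r$ positive queries such that the machine accepts when told that exactly these are positive. If $\psi_r$ is unsatisfiable, any $r$ positive queries are all of them, so a satisfiable $\varphi_r$ certifies membership in $L$. Conversely, for an input in $L$, take $r$ to be the number of positive queries. ∎

### 3.3. Games with a referee

All our lower bounds use games of one shape. Take a directed graph without dead ends, and give each player a set of states where she *intervenes*. One player $Z$, the *referee*, intervenes everywhere, and has a single objective satisfied by some play from $s_0$.

At a state with successors $t_0,\dots,t_{d-1}$, each intervening player chooses a residue modulo $d$, and the sum selects the successor. The other players have one action. At most three players will intervene at any state, so the table has polynomial size.

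A *plan* maps each history to a successor of its last state.

**Lemma 3.** *A play $\pi$ from $s_0$ is an equilibrium outcome iff $Z$ wins it and it follows a plan with this property: for each $A\ne Z$, every play $\rho$ from $s_0$ that departs from the plan only where $A$ intervenes satisfies $\rho\lesssim_A\pi$.*

*Proof.* Every profile induces a plan, and every plan arises in this way. Whatever the others play, an intervening player can select any successor. So the deviations of $A$ produce exactly the plays described, and those of $Z$ produce all plays. ∎

We record two instances.

**Entry gadget.** Take a turn-based game between $Z$ and an opponent $Y$. Add an initial state $s_0$ whose successors are the old initial vertex and a new sink $u$. The referee wants to end in $u$. Replace $Y$ by one or two players, each intervening at $s_0$ and at all vertices of $Y$. *An equilibrium exists iff $Z$ has a strategy in the turn-based game whose outcomes $\rho$ all satisfy $s_0\rho\lesssim_A s_0u^\omega$ for every $A\neq Z$.*

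**Exit gadget.** A graph in which only $Z$ intervenes leads into a chain $q_1\to\dots\to q_k\to f$, where $f$ is a sink. Each $q_i$ also has an edge to a sink $u$, and player $C_i$ intervenes only at $q_i$. The referee wants to end in $f$. *An equilibrium exists iff, on some play ending in $f$, no $C_i$ gains by turning to $u$.*

## 4. The suspect game

### 4.1. Construction of the suspect game

Let $\mathrm{Susp}(s,m,t)$ be the set of players $A$ having an action $a$ at $s$ with $\mathrm{Tab}(s,m[A\mapsto a])=t$. It equals $\mathrm{Agt}$ when $t=\mathrm{Tab}(s,m)$. For $\rho\in S^\omega$ and $h=\rho_{\le j}$,
$$\exists\sigma'.\ \rho=\mathrm{Out}(h,\sigma[A\mapsto\sigma'])\iff\forall i\ge j.\ A\in\mathrm{Susp}(\rho_i,\sigma(\rho_{\le i}),\rho_{i+1}), \tag{2}$$
because $A$ chooses her actions independently at the different prefixes of $\rho$.

Fix a play $\pi$. The *suspect game* $\mathcal H(\pi)$ is played by Eve and Adam. At a vertex $(s,P)$ with $P\subseteq\mathrm{Agt}$, Eve picks a legal move $m$ and goes to $(s,P,m)$. Adam then picks any state $t$ and goes to $(t,P\cap\mathrm{Susp}(s,m,t))$. He *obeys* if $t=\mathrm{Tab}(s,m)$.

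A play $\eta$ of $\mathcal H(\pi)$ spells a word $\mathrm{proj}(\eta)\in S^\omega$ at Eve's vertices, and its sets of players decrease to a limit $\lambda(\eta)$. Eve wins if $\mathrm{proj}(\eta)\lesssim_A\pi$ for all $A\in\lambda(\eta)$. Winning *with past $h$* means the same after the first letter of $\mathrm{proj}(\eta)$ is replaced by $h$.

### 4.2. Correctness of the construction

A profile $\sigma$ *punishes $P$ after $h$* if $\mathrm{Out}(h,\sigma[A\mapsto\sigma'])\lesssim_A\pi$ for all $A\in P$ and all $\sigma'$. If such a profile exists, $P$ is *punishable after $h$*.

Let $h$ end in $s$. The step from $h$ to $s'$ is *secure* if some legal move $m$ has $\mathrm{Tab}(s,m)=s'$ and, for every $t\ne s'$, the set $\mathrm{Susp}(s,m,t)$ is punishable after $ht$. These notions are relative to $\pi$.

**Lemma 4.** *A play $\pi$ from $s_0$ is an equilibrium outcome iff every step from $\pi_{\le i}$ to $\pi_{i+1}$ is secure.*

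*Proof.* A history from $s_0$ is either a prefix of $\pi$ or extends exactly one word $\pi_{\le i}t$ with $t\ne\pi_{i+1}$. So a profile with outcome $\pi$ consists of moves $m_i$ with $\mathrm{Tab}(\pi_i,m_i)=\pi_{i+1}$ and of an independently chosen behaviour after each such word.

A deviation of $A$ either produces $\pi$, which is harmless, or passes through some $\pi_{\le i}t$. She can get there iff $A\in\mathrm{Susp}(\pi_i,m_i,t)$, and may then use any strategy. Hence the profile is an equilibrium iff it punishes each $\mathrm{Susp}(\pi_i,m_i,t)$ after $\pi_{\le i}t$. ∎

**Lemma 5.** *Let $h$ end in $s$. Then $P$ is punishable after $h$ iff Eve wins from $(s,P)$ with past $h$.*

*Proof.* Once Eve's strategy is fixed, a play is determined by the states Adam names, and he may name any. Her strategy thus amounts to a map from extensions of $h$ to legal moves, that is, to a profile $\sigma$. Conversely, every profile is such a strategy. By (2), the limit set consists of the $A\in P$ who can produce the resulting word by deviating from $\sigma$. So the strategy wins iff $\sigma$ punishes $P$. ∎

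**Theorem 6** ([BBMU15, Theorem 4.5]). *In any game, finite or not, a play $\pi$ is the outcome of a Nash equilibrium from $s_0$ iff $\mathcal H(\pi)$ has a play $\eta$ from $(s_0,\mathrm{Agt})$ such that:*

1. *$\mathrm{proj}(\eta)=\pi$;*
2. *Adam always obeys along $\eta$;*
3. *after each finite prefix of $\eta$, Eve has a strategy under which every completion of that prefix is winning.*

*Proof.* An equilibrium with outcome $\pi$ punishes $\mathrm{Agt}$ after $s_0$, so it is a winning strategy for Eve, as in Lemma 5. Its outcome against an obedient Adam satisfies 1–3.

Conversely, by 1 and 2, $\eta$ passes through vertices $(\pi_i,\mathrm{Agt},m_i)$ with $\mathrm{Tab}(\pi_i,m_i)=\pi_{i+1}$. By 3, Eve wins from each successor $(t,\mathrm{Susp}(\pi_i,m_i,t))$ with past $\pi_{\le i}t$. Every step is then secure by Lemma 5, and Lemma 4 applies. ∎

### 4.3. Finite games

From now on games are finite. A set of players is *small* if it is contained in some $\mathrm{Susp}(s,m,t)$ with $t\neq\mathrm{Tab}(s,m)$.

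**Lemma 7.** *Every small set $P$ has $2^{|P|}\le N$, and there are at most $nN^2$ small sets. Hence polynomially many vertices are reachable from $(s,P)$ when $P$ is small or is $\mathrm{Agt}$.*

*Proof.* If $t\ne\mathrm{Tab}(s,m)$, every suspect has at least two actions at $s$, so $2^{|\mathrm{Susp}(s,m,t)|}\le N$. There are $nN$ triples $(s,m,t)$. Every reachable vertex carries $\mathrm{Agt}$ or a small set. ∎

Until Section 7, payoffs depend only on Occ and Inf. Punishability then depends on $\pi$ only through its payoffs $v$, and on $h$ only through its last state $t$ and the set $V=\mathrm{Occ}(h)$. The *punishment problem* is to decide it, given the game, arbitrary payoffs $v$, the pair $(t,V)$ and a small set $P$.

**Proposition 8.** *If the punishment problem is in NP, respectively PSPACE, then so is constrained existence.*

*Proof.* Let $\pi$ be an equilibrium outcome with payoffs $v$, and put $z_i=(\pi_i,\mathrm{Occ}(\pi_{\le i}))$. The second components form a chain, so the graph with edges $(z_i,z_{i+1})$ has at most $n^2$ vertices. On any path from $z_0$ in this graph, the second component records the visited states, so every step is secure relative to $v$.

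The vertices that recur in $(z_i)$ form the strongly connected set $\mathrm{Inf}(\pi)\times\{\mathrm{Occ}(\pi)\}$. Take a shortest path to this set, then repeat a closed walk of length at most $n^2$ through exactly its vertices. This lasso has the same Occ and Inf as $\pi$. It therefore has payoffs $v$, and is an equilibrium outcome by Lemma 4.

So guess such a lasso and a move for each step, check the bounds, and verify the polynomially many punishment instances that make the steps secure. ∎

## 5. Objectives on the visited states

This section treats reachability, safety and ordered reachability objectives.

### 5.1. Algorithm

By Proposition 8, the following gives all the upper bounds.

**Proposition 9.** *The punishment problem is in PSPACE for ordered reachability objectives. It is in P for safety objectives and for disjunctive reachability objectives, including single ones.*

*Proof.* In the game of Lemma 5, also record the set $V$ of visited states. A *layer* consists of the at most $n+N$ vertices with given $V$ and given suspect set $Q\subseteq P$. Since $V$ grows and $Q$ shrinks, a play changes layer at most $n+|P|$ times. Its last layer determines the winner.

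Suppose the winners at the exits of a layer are known. If staying forever wins for Eve, she must avoid the losing exits. Otherwise she must reach a winning exit. Either game is solved in polynomial time by (F1). The recursion over layers has polynomial depth, so it uses polynomial space.

For safety objectives, and by (1) for disjunctive ones, it suffices to record one bit per player of $P$ in place of $V$. This leaves at most $4^{|P|}\le N^2$ layers, each of which we solve once. ∎

### 5.2. Hardness

**Reachability and safety.** Given a CNF formula with $k$ clauses, let the play visit one of $x,\neg x$ for each variable in turn, and then enter the exit gadget. For reachability, the target of $C_i$ consists of the literals of clause $i$ and $u$, and $Z$ must reach $f$. For safety, $C_i$ must avoid the literals of clause $i$ and $f$, and $Z$ must avoid $u$.

In both cases $C_i$ gains by turning to $u$ iff the chosen valuation falsifies clause $i$. So an equilibrium exists iff the formula is satisfiable. This also covers the disjunctive preorders.

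**Conjunction, counting and lexicographic preorders.** Take a quantified formula with a CNF matrix. In quantifier order, $Y$ chooses a literal of each existential variable and $Z$ one of each universal variable. The play then enters a sink.

Apply the entry gadget with one player, whose targets are the clauses, and add $u$ to all her targets but the last. For these preorders, $w\lesssim(1,\dots,1,0)$ iff $w\neq(1,\dots,1)$. So an equilibrium exists iff $Z$ can ensure that some clause is missed, that is, iff the formula is false. This gives PSPACE-hardness, also for monotonic and general circuits.

## 6. Objectives on the states visited infinitely often

Here payoffs depend only on Inf, so the past is irrelevant. For given $v$, the secure steps form a graph $\Gamma_v$ on $S$. By Lemma 4, *the equilibrium outcomes with payoffs $v$ are the infinite paths from $s_0$ in $\Gamma_v$ that have payoffs $v$.*

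### 6.1. Reduction to zero-sum games

**Proposition 10.** *The punishment problem is:*

- *(a) in P for disjunctive Büchi objectives, including single ones, and for co-Büchi objectives;*
- *(b) in coNP for Rabin and parity objectives;*
- *(c) in PSPACE for Streett, Muller, circuit and ordered Büchi objectives;*
- *(d) in NP for ordered Büchi objectives with monotonic preorders.*

*Proof.* By Lemmas 5 and 7, we must solve a game of polynomial size. For $T\subseteq S$, put $T|A=\{(s,Q):s\in T,\ A\in Q\}$. A play $\eta$ visits $T|A$ infinitely often iff $A\in\lambda(\eta)$ and $\mathrm{proj}(\eta)$ visits $T$ infinitely often.

(a) In the disjunctive case, (1) gives Adam the Büchi target $\bigcup_{A\in P}U_A(v)|A$. For co-Büchi targets $T^A$, Eve must visit $T^A|A\cup\{(s,Q):A\notin Q\}$ infinitely often, for each $A\in P$ with $v_A=0$. Apply (F1).

(b) Parity objectives are Rabin objectives. Adam has the Rabin objective with pairs $(E|A,F|A)$, where $(E,F)$ is a pair of a player $A\in P$ with $v_A=0$. Apply (F2).

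(c) For a set $I$ of Eve's vertices, let $I_A$ be the set of states $s$ such that $I$ meets $\{s\}|A$. Call $I$ *good* if each non-empty $I_A$, taken as Inf, gives $A$ a payoff $\lesssim_A v_A$. Eve wins iff the set of her recurring vertices is good. A polynomial-size circuit tests this, so (F3) applies.

(d) By monotonicity, subsets of good sets are good. So Eve wins iff, for some good $I$, her vertices outside $I$ occur finitely often. This is a Rabin condition, so by (F2) memoryless strategies suffice, however many pairs it has. Guess one. It wins iff, in the graph it leaves, every reachable strongly connected component containing a cycle has a good set of Eve's vertices. ∎

### 6.2. Algorithms

Propositions 8 and 10 give the NP and PSPACE upper bounds. Two cases remain.

**Rabin and parity objectives.** Call $(t,P)$ *bad* if $P$ is small and is not punishable from $t$ relative to the all-zero payoffs. Winners need no punishment, so $P$ is punishable relative to $v$ iff $(t,\{A\in P:v_A=0\})$ is not bad.

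There are polynomially many pairs with $P$ small, and badness is in NP. Given the list of bad pairs, the algorithm of Proposition 8 runs in nondeterministic polynomial time. Lemma 2 puts the problem in $\mathrm P^{\mathrm{NP}}_\parallel$.

**Disjunctive Büchi objectives.** Let $v(K)$ be the payoffs when $\mathrm{Inf}=K$, and write $\Gamma_K$ for $\Gamma_{v(K)}$. This graph is computable in polynomial time. It grows with $K$, since higher payoffs make punishment easier.

By (1), the upper bounds say that Inf is contained in $K_0=S\setminus\bigcup_AU_A(v^+)$. For each state $c$, iterate
$$K_{j+1}=\{s: s\text{ and }c\text{ lie on a closed walk of positive length in }\Gamma_{K_j}\text{ within }K_j\}.$$
The sequence decreases, so it reaches a limit $K$ within $n$ steps. Accept if, for some $c$, the set $K$ is non-empty, $v(K)$ meets the lower bounds, and $c$ is reachable from $s_0$ in $\Gamma_K$.

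If we accept, go to $c$ and tour $K$ forever. This path of $\Gamma_K$ has payoffs $v(K)$, so it is a solution.

Conversely, let $\pi$ be a solution, $I=\mathrm{Inf}(\pi)$ and $c\in I$. Then $I\subseteq K_0$. If $I\subseteq K_j$, then $\pi$ is a path of $\Gamma_I\subseteq\Gamma_{K_j}$, so $I\subseteq K_{j+1}$. Hence $I\subseteq K$, and the three tests succeed by monotonicity. The problem is therefore in P.

### 6.3. Hardness

**Büchi objectives.** Apply the entry gadget to a Büchi game, giving the objective of $Y$ to one player. An equilibrium exists iff $Z$ wins that game. By (F1), this gives P-hardness for single Büchi objectives, and hence for every class of preorders.

**The clause cycle.** Let $\varphi$ be a CNF formula in $p$ variables. We may assume that each clause has two distinct literals, and that $x\vee\neg x$ is a clause for each variable $x$.

The graph $M(\varphi)$ has a state $(i,\ell)$ for each literal $\ell$ of clause $i$, with edges to all states of the cyclically next clause. An entry state leads to the first clause. Let $S_\ell$ be the set of states labelled $\ell$. A play *uses* $\ell$ if it visits $S_\ell$ infinitely often. Every play uses a literal of each clause, so $\varphi$ is satisfiable iff some play uses no two opposite literals. Three NP-hardness results follow.

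*Conjunction and lexicographic preorders, with constraints.* Let $Z$ win every play. For each variable $x$, add a player with targets $(S_x,S_{\neg x})$ who never intervenes. Every play is an equilibrium outcome, and the bounds $(0,1)$ and $(1,0)$ exclude exactly the plays that use opposite literals.

*Counting and monotonic circuits.* Apply the entry gadget to $M(\varphi)$, with all vertices belonging to $Z$. The other player has the $2p$ targets $S_\ell$, and $u$ is added to $p$ of them. An equilibrium exists iff some play uses at most $p$ literals, that is, iff $\varphi$ is satisfiable.

*Co-Büchi objectives.* Add an edge from each $(i,\ell)$ to a sink $u$, which is the co-Büchi target of $Z$. For each literal $\ell$, a player $B_\ell$ has co-Büchi target $S_\ell$ and intervenes on $S_{\neg\ell}$. Call this game $M'(\varphi)$.

An equilibrium outcome avoids $u$. It cannot use both $\ell$ and $\neg\ell$, since $B_\ell$ would lose and could turn to $u$. Conversely, take a play of $M(\varphi)$ that visits only literals true under a satisfying valuation. No loser ever intervenes on it, so it is an equilibrium outcome.

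**The clause game.** Let $\Phi=Q_1x_1\cdots Q_px_p\,\psi$ be closed, with $\psi$ in CNF. In each round of the game $R(\Phi)$, $Z$ picks a clause and $Y$ picks one of its literals. A player who cannot move loses.

Existential variables are *owned* by $Y$, and universal ones by $Z$. In an infinite play, the *leading variable* is the $x_j$ of least index with a literal picked infinitely often. Its owner wins if exactly one of $x_j,\neg x_j$ is picked infinitely often, and loses if both are.

**Lemma 11.** *$Y$ wins $R(\Phi)$ if $\Phi$ is true, and $Z$ wins if it is false.*

*Proof.* We use induction on $p$. If $p=0$, either there is no clause and $Z$ is stuck, or there is an empty clause and $Y$ is stuck.

Let $p>0$. For $\ell\in\{x_1,\neg x_1\}$, obtain $\Phi_\ell$ by making $\ell$ true: delete the clauses containing $\ell$, and delete $\neg\ell$ from the others. The winner of $R(\Phi_\ell)$ turns her winning strategy into a strategy $\tau_\ell$ in $R(\Phi)$:

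- if she is $Y$, she answers $\ell$ whenever possible, and follows her strategy in the other rounds;
- if she is $Z$, she follows her strategy, disregarding the rounds answered by $\neg\ell$.

Under $\tau_\ell$ she is never stuck, and only one literal of $x_1$ can be picked: $\ell$ in the first case, $\neg\ell$ in the second. If it is picked finitely often, she wins.

So if the owner of $x_1$ wins some $R(\Phi_\ell)$, she wins $R(\Phi)$ with $\tau_\ell$. Otherwise her opponent wins both games. He alternates between $\tau_{x_1}$ and $\tau_{\neg x_1}$, starting the other one afresh whenever a literal of $x_1$ is picked. Either he switches finitely often and his last strategy wins, or both literals are picked infinitely often and he wins again. This is exactly the truth condition for $Q_1$. ∎

Assume now that $\psi$ has at least one clause and no empty clause. View $R(\Phi)$ as a graph: a vertex of $Z$ leads to the clauses, each clause leads to its literals, and each literal leads back.

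*Streett and circuit objectives.* Let $H_j$ be the set of literals of $x_1,\dots,x_{j-1}$. We give two players $D,D'$ Streett objectives by listing the Rabin pairs under which they *lose*:

- for existential $x_j$, $D$ has $(\{x_j\},H_j)$ and $D'$ has $(\{\neg x_j\},H_j)$;
- for universal $x_j$, both have $(\{x_j\},H_j\cup\{\neg x_j\})$ and $(\{\neg x_j\},H_j\cup\{x_j\})$.

Only pairs of the leading variable can hold, so both players lose iff $Z$ wins the play. Apply the entry gadget, adding the pair $(\{u\},\emptyset)$ for both. An equilibrium exists iff $\Phi$ is false. This proves PSPACE-hardness with three players.

Streett objectives are circuit objectives. A circuit objective $C$ is in turn an ordered Büchi objective, with singleton targets and the circuit preorder $C(w)\le C(w')$. Both classes inherit the bound.

*Muller objectives.* Colour each literal by itself. Route the return from a literal of $x_j$ through fresh states coloured by all literals of $x_{j+1},\dots,x_p$. All other states, including $u$, get a neutral colour.

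The recurring colours of a play of $R(\Phi)$ are then the neutral one, one or both literals of the leading variable, and all later literals. This is one of $3p$ sets, and it determines the winner. Apply the entry gadget with one player, whose list consists of the sets won by $Y$. Again an equilibrium exists iff $\Phi$ is false.

*Parity and Rabin objectives.* If all variables are existential, $D$ has a parity objective: give $x_j$ priority $2j-1$, $\neg x_j$ priority $2j$, and every other state a larger odd priority. The same holds for $D'$ with the literals exchanged.

Take formulas $\varphi_r,\psi_r$ as in Lemma 2. The initial state leads to states $a_0,\dots,a_k$, and each $a_r$ leads to its own copies of $M'(\varphi_r)$ and $R(\exists\bar x\,\psi_r)$. Players $D,D'$ intervene at the $a_r$ and at the vertices of $Y$. They lose every play that avoids the clause games. The referee wins iff the play ends up staying in a clause cycle. Her objective and those of the $B_\ell$ are co-Büchi, hence parity, objectives.

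By Lemma 3, an equilibrium outcome passes through some $a_r$ and stays in $M(\varphi_r)$. It can be chosen so that no $B_\ell$ gains iff $\varphi_r$ is satisfiable. Independently, the plan can make both $D$ and $D'$ lose after a deviation at $a_r$ iff $\psi_r$ is unsatisfiable, by Lemma 11. So existence is $\mathrm P^{\mathrm{NP}}_\parallel$-hard.

## 7. Objectives given as deterministic automata

### 7.1. Algorithm

Record the states of all the automata in the state of the game. By determinism, paths from the initial state of this product correspond bijectively to those of the original game, with the same legal moves. So strategies, outcomes and equilibria correspond too. The product has exponential size, and Rabin objectives with polynomially many pairs in total, say $k$.

Try all $4^k$ choices of which of the $2k$ sets are visited infinitely often. A choice fixes $v$, which we check against the bounds. Compute $\Gamma_v$ in exponential time, by applying (F2) to the Rabin games of Proposition 10(b).

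Now delete the sets that must be visited finitely often. The choice is realised by a path of $\Gamma_v$ iff some remaining strongly connected component contains a cycle, meets all the other sets, and is reachable in the whole of $\Gamma_v$. So the problem is in EXPTIME.

### 7.2. Hardness

Given deterministic finite automata with languages $L_1,\dots,L_k$, let the referee spell an arbitrary word $w$ and then enter the exit gadget. Player $C_i$ wins iff the play ends in $u$, or it ends in $f$ and $w\in L_i$. Deterministic Büchi automata of polynomial size recognise all the objectives.

An equilibrium exists iff the $L_i$ have a common word, which gives PSPACE-hardness. This completes the proof of Theorem 1. ∎

## 8. Conclusion

Cutting a strategy profile at the first deviation separates the search for an equilibrium into a path problem and independent zero-sum games. With an explicit transition table, each of these games involves only logarithmically many players. All the upper bounds rest on these two facts, and all the lower bounds on games with a referee.

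Two gaps of [BBMU15] remain in Table 1: objectives given by automata, and unconstrained existence for ordered Büchi objectives under the conjunction and lexicographic preorders.
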